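\documentclass[11pt]{article}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\dup}{dup}
\DeclareMathOperator{\cnt}{cnt}
\DeclareMathOperator{\err}{err}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rs}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}[section]

\title{An Asymptotic Approximation Scheme for\\ Gaussian and Distributionally Robust Bin Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bin packing is the basic model for placing jobs on machines, but job sizes are often random. A standard remedy requires that, in every bin, the mean load plus a multiple of its standard deviation stays within capacity. This is exactly a chance constraint for independent Gaussian sizes, and exactly a distributionally robust chance constraint for uncorrelated sizes with known means and variances. To our knowledge, the best published approximation ratio for this problem is $2$, and near-optimal packings were available only by relaxing the constraint. In this paper, we settle its approximability. For every $\eps>0$ we give a deterministic polynomial-time algorithm that uses at most $(1+\eps)\OPT+1$ bins and satisfies every constraint exactly. This also gives the absolute ratio $3/2$. Unless $\mathrm P=\mathrm{NP}$, that ratio is optimal and, unlike in classical bin packing, no polynomial-time algorithm achieves $\OPT+O(\OPT^{1-\beta})$ for any $\beta>0$. Our algorithm rests on a one-parameter linearization of the variance term, which orders all feasible bins along a single axis.
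\end{abstract}

\section{Introduction}

Packing problems with random sizes arise in bandwidth allocation~\citep{krt}, virtual machine consolidation~\citep{wmz,be} and the overcommitment of cloud servers~\citep{ckmz}. In these settings we have $n$ items with random sizes $X_i$, and we seek a partition into few bins so that each bin is unlikely to overflow. A widely used model declares a set $S$ feasible when
\begin{equation}\label{eq:intro}
\E\Big[\sum\nolimits_{i\in S}X_i\Big]+\kappa\sqrt{\sum\nolimits_{i\in S}\mathrm{Var}(X_i)}\le 1
\end{equation}
for a safety factor $\kappa\ge0$. The square root captures the benefit of pooling risk, and makes the load a submodular function of $S$.

Without the variance term, asymptotically optimal packings can be found in polynomial time~\citep{fl}. With it, each item is described by two numbers, and the closest two-number problems are provably harder. Neither two-dimensional vector packing~\citep{woeginger,ray} nor bin packing with budgeted uncertainty~\citep{bdgp} has an asymptotic approximation scheme unless $\mathrm P=\mathrm{NP}$. For constraint~\eqref{eq:intro}, constant factors have been known for over a decade~\citep{wmz,be,ckmz}. To our knowledge, it has remained open whether a constant factor must be lost.

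Here, we show that it need not be. Our approach has parallels with the one that Staib, Wilder and Jegelka~\citep{swj} used for variance-regularized submodular maximization. They replace the variance term by an adversary who reweights outcomes within a $\chi^2$ ball, and describe that adversary through its Lagrange multiplier. They then optimize over \emph{distributions} of sets, and draw a sample that performs well against every move of the adversary.

In a packing, every bin has its own adversary, and hence its own multiplier. Once the multiplier is fixed, the bin is an ordinary one-dimensional bin for \emph{variance-regularized} item sizes. The multipliers cannot be rounded without violating~\eqref{eq:intro}, but they can be sorted. We sample bins from a fractional packing, in independent blocks of this sorted order. The sample can miss a constant fraction of the items and repeat others. We show that nearly all missing items can take the places of repeated ones.

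In this work, \textbf{1.} we give a deterministic algorithm that uses at most $(1+\eps)\OPT+1$ bins, in polynomial time for each fixed $\eps$. \textbf{2.} We deduce the optimal absolute ratio $3/2$. To do so, \textbf{3.} we prove a matching lemma that reduces exponentially many Hall conditions to simple tests inside blocks of constant size. \textbf{4.} We show that the scheme cannot be made fully polynomial unless $\mathrm P=\mathrm{NP}$.

\paragraph{Related Work.}
Stochastic bin packing was introduced by Kleinberg, Rabani and Tardos~\citep{krt}. For Gaussian sizes, Wang, Meng and Zhang~\citep{wmz} gave an online algorithm with ratio close to $1+\sqrt2$. Breitgand and Epstein~\citep{be} obtained $2+\eps$ online and $2$ offline. Cohen, Keller, Mirrokni and Zadimoghaddam~\citep{ckmz} derived~\eqref{eq:intro} from several probabilistic models and proved constant factors for simple rules. Li and Yuan~\citep{ly} match the optimal number of bins for general independent sizes, but they increase both the capacity and the overflow probability by $\eps$.

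Another related area is the connection between variance regularization and distributionally robust optimization (DRO)~\citep{nd,swj}. The one-parameter linearization of mean plus standard deviation is classical. Versions of it underlie algorithms for a single path~\citep{nkbm} and a single knapsack~\citep{gr}, where one can search over the parameter. A packing has as many parameters as bins, and they interact through the items.

Our analysis also uses several established ideas. Moving an item into the place of a larger one goes back to linear grouping~\citep{fl}. Eisenbrand, P\'alv\"olgyi and Rothvo\ss~\citep{epr} control such moves by discrepancy when rounding the configuration linear program. Both rely on a single ordering of the items by size, which our problem lacks. We strengthen the linear program with local distributions in the style of Sherali and Adams~\citep{sa}, choose scales by pigeonhole as in the shifting technique~\citep{hm}, and treat small items by basic solutions as in vector packing~\citep{ck}.

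\section{Stochastic Bin Packing and Distributional Robustness}\label{sec:model}

An instance consists of $n$ vectors $p_i=(\mu_i,v_i)$ of nonnegative rationals. Here $\mu_i=\E X_i$ and $v_i=\kappa^2\,\mathrm{Var}(X_i)$. We write $p(S)$, $\mu(S)$ and $v(S)$ for sums over a set $S$. A nonnegative vector $(\mu,v)$ is \emph{feasible} if
\[
\phi(\mu,v):=\mu+\sqrt v\le1,
\]
and a set $S$ is feasible if $p(S)$ is. Feasibility can be tested exactly, since it means $\mu\le1$ and $v\le(1-\mu)^2$. We assume that each single item is feasible. We let $\OPT$ be the least number of feasible sets that partition the items. We begin with two models that lead to this problem.

\subsection{Stochastic Bin Packing}

\paragraph{Gaussian Sizes.}
Suppose the $X_i$ are independent Gaussians, and each bin may overflow with probability at most $\alpha\le1/2$. This is~\eqref{eq:intro} with $\kappa$ equal to the $(1-\alpha)$-quantile of the standard normal distribution.

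\paragraph{Known Moments.}
Suppose we know only the means and variances of the $X_i$, and that they are uncorrelated. The overflow probability is at most $\alpha$ under \emph{every} such real-valued distribution exactly when~\eqref{eq:intro} holds with $\kappa^2=(1-\alpha)/\alpha$~\citep{ce}.

\subsection{Optimization and Approximation}

Rounding the vectors $p_i$ to a grid does not solve the problem, because an arbitrarily small change in sizes can double $\OPT$. We can, however, afford to set some items aside. Define the \emph{weight} of an item by $w_i=\mu_i+v_i$.

\begin{fact}\label{fact:weight}
Every feasible vector has $\mu+v\le1$. Every set of weight at most $1/4$ is feasible. Any set $S$ can be packed in polynomial time into at most $8w(S)+1$ bins.
\end{fact}

It therefore suffices to pack all but $O(\eps\,\OPT)$ of the weight into $(1+O(\eps))\OPT$ bins.

\subsection{Variance-regularized sizes via robustness}

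Let $X=\sum_{i\in S}X_i$. Consider an adversary who reweights the outcomes by a factor $\zeta$ with $\E\zeta=1$ and $\E(\zeta-1)^2\le\kappa^2$. By Cauchy--Schwarz and the inequality $\sqrt v\le v/(2\lambda)+\lambda/2$,
\begin{equation}\label{eq:dual}
\sup_\zeta\E[\zeta X]=\mu(S)+\sqrt{v(S)}
=\inf_{\lambda>0}\Big\{\sum_{i\in S}\Big(\mu_i+\frac{v_i}{2\lambda}\Big)+\frac\lambda2\Big\}.
\end{equation}
We allow $\zeta$ to be signed. When the optimal $\zeta$ is nonnegative, the left side is the $\chi^2$-robust expectation of~\citep{nd,swj}. The right side is the Lagrangian dual, and $\lambda$ is the rescaled multiplier of the ball. We call $\lambda$ a \emph{price}. Multiplying the regularized size by $2\lambda$, we define
\[
s_i(\lambda)=v_i+2\lambda\mu_i .
\]
Thus each item is a line, and its size at a given price is the height of that line.

\begin{lemma}\label{lem:price}
Let $A$ be a set of items and $r$ a nonnegative rational vector such that $p(A)+r$ is feasible. In polynomial time we can find a rational $\lambda>0$ such that $p(A')+r$ is feasible for every set $A'$ of items with $\sum_{i\in A'}s_i(\lambda)\le\sum_{i\in A}s_i(\lambda)$.
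\end{lemma}

Fact~\ref{fact:weight} and Lemma~\ref{lem:price} are proved in Appendix~\ref{app:basic}.

\section{Algorithmic Approach}\label{sec:alg}

Fix an integer $K\ge9$ and put $\eps=1/K$. Throughout, a \emph{constant} depends only on $\eps$. An item is \emph{large} if $w_i>\eps$ and \emph{small} otherwise, so a feasible set has at most $K$ large items. Let $\gamma=\eps^4/16$ and $\Rs=\{0,\gamma,2\gamma,\dots,1\}^2$.

\begin{definition}
A \emph{configuration} $c$ consists of a possibly empty set $A_c$ of large items and a \emph{reservation} $r_c\in\Rs$ for small items, such that $p(A_c)+r_c$ is feasible. Its price $\lambda_c$ is the one given by Lemma~\ref{lem:price}.
\end{definition}

There are at most $(n+1)^K|\Rs|$ configurations.

\paragraph{Distributional relaxation.}
Let the integer $m$ be a guess for $\OPT$, and let $h$ be a constant fixed below. The linear program $\mathrm{LP}(m)$ has a variable $x_c\ge0$ for each configuration, and a variable $y_{ir}\ge0$ for each small item $i$ and each $r\in\Rs$. Writing $x(r)=\sum_{c:r_c=r}x_c$, we require
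\begin{gather}
\sum_cx_c=m,\qquad \sum_{c:\,i\in A_c}x_c=1\quad\text{for all large }i,\label{eq:cover}\\
\sum_ry_{ir}\le1\quad\forall i,\qquad \sum_iy_{ir}\,p_i\le x(r)\,r\quad\forall r,\qquad
\sum_{i\text{ small}}w_i\Big(1-\sum_ry_{ir}\Big)\le\eps m.\label{eq:small}
\end{gather}
Vector inequalities are coordinatewise. In addition, for each set $H$ of at most $h$ large items, the program has variables describing a distribution $z_H$ over partitions $\pi$ of $H$. We require
\begin{equation}\label{eq:local}
\Pr_{\pi\sim z_H}[P\in\pi]=\sum_{c:\,A_c\cap H=P}x_c\qquad\text{for all nonempty }P\subseteq H.
\end{equation}
The program has polynomial size.

\begin{lemma}\label{lem:lp}
$\mathrm{LP}(\OPT)$ is feasible.
\end{lemma}

Given a solution, sort the configurations with $x_c>0$ by price, and lay them out on $[0,m]$ as consecutive intervals of lengths $x_c$. Cut these intervals at the integers. We call the pieces \emph{atoms}. From now on $c$ denotes an atom and $x_c\in(0,1]$ its length, or \emph{mass}. An atom inherits $A_c$, $r_c$ and $\lambda_c$ from its configuration, so \eqref{eq:cover}--\eqref{eq:local} still hold. For an integer $B$, the $j$th \emph{$B$-block} consists of the atoms within $[(j-1)B,jB]$. We consider only nonempty blocks.

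\paragraph{Rounding and complications.}
We will select some atoms and open one bin for each. A \emph{slot} is a pair $(c,i)$ with $i\in A_c$, and we call $i$ its \emph{owner}. A large item $a$ \emph{fits} this slot if $s_a(\lambda_c)\le s_i(\lambda_c)$. By Lemma~\ref{lem:price}, any matching of items to slots that they fit keeps all bins feasible. Finding a selection with a nearly complete matching raises three difficulties.

First, the selection must satisfy Hall's condition, approximately, for every set $U$ of large items. The neighbors of $U$ are the slots on or above the lower envelope of its lines. This envelope can have a linear number of pieces, so a random selection need not represent all such neighborhoods accurately. We show that it suffices to control tests with only two lines per block, provided that no block repeats many owners.

\begin{definition}\label{def:err}
Let $J$ be a block, with smallest price $\lambda_J^-$ and largest price $\lambda_J^+$. For large items $a$ and $b$, a slot $(c,i)$ with $c\in J$ \emph{passes the test} $(a,b)$ if at least one of the following holds:
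\begin{align}
&s_i(\lambda_c)\ge\min\{s_a(\lambda_c),s_b(\lambda_c)\},\label{eq:high}\\
&s_i(\lambda_J^-)\ge s_a(\lambda_J^-)\quad\text{and}\quad s_i(\lambda_J^+)\ge s_b(\lambda_J^+).\label{eq:ends}
\end{align}
Let $t_{ab}(c)$ be the number of slots of $c$ that pass. For $Z\subseteq J$, define
\begin{align*}
\dev(Z)&=\max_{a,b}\Big|\sum_{c\in J}(\mathbf 1[c\in Z]-x_c)\,t_{ab}(c)\Big|,\\
\dup(Z)&=\sum_{i\text{ large}}\big(|\{c\in Z:i\in A_c\}|-1\big)_+,\\
\cnt(Z)&=\sum_{r\in\Rs}\Big|\sum_{c\in J:\,r_c=r}(\mathbf 1[c\in Z]-x_c)\Big|,
\end{align*}
and $\err(Z)=\dev(Z)+\dup(Z)+\cnt(Z)$. If there are no large items, $\dev(Z)=0$.
\end{definition}

\begin{lemma}\label{lem:match}
Fix $B$, and select any subset $Z_J$ of each $B$-block $J$. Then all but at most $\sum_J(\dev(Z_J)+\dup(Z_J))$ large items can be matched to distinct slots of selected atoms that they fit.
\end{lemma}

The lemma charges nothing for owners that are repeated in \emph{different} blocks. Its proof is in Appendix~\ref{app:match}.

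Second, selecting atoms independently can repeat many owners within a block. The local distributions~\eqref{eq:local} let us avoid this.

\begin{lemma}\label{lem:sample}
For each $B$ there is an integer $h(B)$, depending only on $B$ and $\eps$, with the following property. If $h\ge h(B)$, then every $B$-block $J$ has a random subset $Z$ with
\[
\Pr[c\in Z]=x_c\ \text{ for all }c\in J,\qquad \E|Z|^2\le(h(B)+B+1)^2,\qquad \E\dup(Z)\le3\eps B.
\]
\end{lemma}

Third, the choices in Lemma~\ref{lem:sample} are correlated, so $\dev(Z)$ may be proportional to $B$. Combining many independent blocks reduces the relative deviation, but brings repeated owners back. We show that at some scale both effects are small.

\begin{lemma}\label{lem:scale}
Let $L=K^2$. There are constants $1=B_0<B_1<\dots<B_L$ and $h$ with the following property. For every $m\ge B_L$ and every solution of $\mathrm{LP}(m)$, some $\ell\in\{1,\dots,L\}$ satisfies
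\[
\sum_{B_\ell\text{-blocks }J}\ \min_{Z\subseteq J}\err(Z)\le9\eps m.
\]
\end{lemma}

Lemmas~\ref{lem:sample} and~\ref{lem:scale} are proved in Appendix~\ref{app:sample}. Randomness is needed only in these proofs. In a $B$-block we have $\err(\emptyset)\le(K+1)B$ and $\err(Z)\ge\cnt(Z)\ge|Z|-B$. Hence every minimizer has at most $(K+2)B$ atoms, and we can find one by enumeration. This gives Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Rounding along the price axis}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} items $p_i$, accuracy $\eps$, guess $m\ge B_L$
\STATE Solve $\mathrm{LP}(m)$, and stop if it is infeasible
\STATE Sort the configurations by price and form the atoms
\FOR{$\ell=1,\dots,L$}
\STATE In each $B_\ell$-block $J$, find $Z_J\subseteq J$ minimizing $\err(Z_J)$
\ENDFOR
\STATE Keep the $\ell$ of least total error, and open one bin per selected atom
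\STATE Place large items by a maximum matching to slots, and give each unmatched one its own bin
\STATE Assign small items to the reservations (Lemma~\ref{lem:smallround})
\STATE Pack the remaining items into new bins (Fact~\ref{fact:weight})
\end{algorithmic}
\end{algorithm}

\paragraph{Approximation guarantee.}
We run Algorithm~\ref{alg:main} for each guess $m\ge B_L$, and treat smaller guesses by enumeration. Appendix~\ref{app:main} proves the following.

\begin{theorem}\label{thm:main}
For every fixed $\delta>0$, a deterministic polynomial-time algorithm partitions the items into at most $(1+\delta)\OPT+1$ sets, each satisfying $\mu(S)+\sqrt{v(S)}\le1$.
\end{theorem}

\begin{corollary}\label{cor:abs}
A deterministic polynomial-time algorithm uses at most $\frac32\OPT$ bins. No smaller absolute ratio is possible unless $\mathrm P=\mathrm{NP}$.
\end{corollary}

\paragraph{Comparison with previous algorithms.}
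Theorem~\ref{thm:main} improves the offline ratio of~\citep{be} from $2$ to $1+\delta$ asymptotically. Unlike~\citep{ly}, it changes neither the capacity nor the overflow probability. The earlier constant-factor algorithms are far faster, and several of them work online. The exponent of our running time grows very quickly as $\delta$ decreases, so our result is a classification and not a practical method.

\section{Limits of Approximation}\label{sec:limits}

Classical bin packing admits an asymptotic \emph{fully} polynomial scheme~\citep{kk}, and even packings with $\OPT+O(\log\OPT)$ bins~\citep{hr}. The variance term rules out both.

\begin{theorem}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, there is no algorithm that
\begin{enumerate}
\item[(a)] uses $\OPT+O(\OPT^{1-\beta})$ bins in polynomial time, for a fixed $\beta\in(0,1)$; or
\item[(b)] uses $(1+\delta)\OPT+\mathrm{poly}(1/\delta)$ bins in time polynomial in the input size and $1/\delta$.
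\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:hard}, places copies of a hard instance at different prices. A triple that mixes copies pays an empirical variance and overflows.

\begin{remark}
Theorem~\ref{thm:main} does not extend to correlated sizes, even with one common factor. Let $X_i=\mu_i+\beta_iG$ for a single standard Gaussian $G$, and let $\kappa=1$. The chance constraint is then $\mu(S)+|\beta(S)|\le1$. Taking $\mu_i=(a_i+b_i)/2$ and $\beta_i=(a_i-b_i)/2$ turns it into $\max\{a(S),b(S)\}\le1$. This is two-dimensional vector packing, which has no asymptotic scheme unless $\mathrm P=\mathrm{NP}$~\citep{woeginger,ray}.
\end{remark}

\section{Conclusion}

We studied bin packing in which each bin must hold its mean load plus a multiple of its standard deviation. Linearizing this constraint assigns each bin a price, which \textbf{1.} makes items comparable within a bin and \textbf{2.} orders the bins so that Hall's condition can be checked locally. The outcome is an asymptotic approximation scheme and the optimal absolute ratio, while a fully polynomial scheme is impossible unless $\mathrm P=\mathrm{NP}$. We leave open whether the running time can be reduced to $f(\delta)$ times a fixed polynomial.

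\begin{thebibliography}{99}\small
\bibitem{bdgp} M.~Bougeret, G.~D\'osa, N.~Goldberg and M.~Poss. Constant-ratio approximation for robust bin packing with budgeted uncertainty. \emph{SIAM J. Discrete Math.}, 2022.
\bibitem{be} D.~Breitgand and A.~Epstein. Improving consolidation of virtual machines with risk-aware bandwidth oversubscription in compute clouds. \emph{INFOCOM}, 2012.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{ce} G.~Calafiore and L.~El Ghaoui. On distributionally robust chance-constrained linear programs. \emph{J. Optim. Theory Appl.}, 2006.
\bibitem{ck} C.~Chekuri and S.~Khanna. On multidimensional packing problems. \emph{SIAM J. Comput.}, 2004.
\bibitem{ckmz} M.~Cohen, P.~Keller, V.~Mirrokni and M.~Zadimoghaddam. Overcommitment in cloud services: Bin packing with chance constraints. \emph{Management Science}, 2019.
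\bibitem{epr} F.~Eisenbrand, D.~P\'alv\"olgyi and T.~Rothvo\ss. Bin packing via discrepancy of permutations. \emph{SODA}, 2011.
\bibitem{fl} W.~Fernandez de la Vega and G.~Lueker. Bin packing can be solved within $1+\eps$ in linear time. \emph{Combinatorica}, 1981.
\bibitem{gj} M.~Garey and D.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{gr} V.~Goyal and R.~Ravi. A PTAS for the chance-constrained knapsack problem with random item sizes. \emph{Oper. Res. Lett.}, 2010.
\bibitem{hr} R.~Hoberg and T.~Rothvoss. A logarithmic additive integrality gap for bin packing. \emph{SODA}, 2017.
\bibitem{hm} D.~Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J. ACM}, 1985.
\bibitem{kk} N.~Karmarkar and R.~Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. \emph{FOCS}, 1982.
\bibitem{krt} J.~Kleinberg, Y.~Rabani and \'E.~Tardos. Allocating bandwidth for bursty connections. \emph{SIAM J. Comput.}, 2000.
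\bibitem{ly} J.~Li and W.~Yuan. Stochastic combinatorial optimization via Poisson approximation. \emph{STOC}, 2013.
\bibitem{nd} H.~Namkoong and J.~Duchi. Variance-based regularization with convex objectives. \emph{NIPS}, 2017.
\bibitem{nkbm} E.~Nikolova, J.~Kelner, M.~Brand and M.~Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. \emph{ESA}, 2006.
\bibitem{ray} A.~Ray. There is no APTAS for 2-dimensional vector bin packing: Revisited. \emph{Inform. Process. Lett.}, 2024.
\bibitem{sa} H.~Sherali and W.~Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.}, 1990.
\bibitem{swj} M.~Staib, B.~Wilder and S.~Jegelka. Distributionally robust submodular maximization. arXiv:1802.05249, 2018.
\bibitem{wmz} M.~Wang, X.~Meng and L.~Zhang. Consolidating virtual machines with dynamic bandwidth demand in data centers. \emph{INFOCOM}, 2011.
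\bibitem{woeginger} G.~Woeginger. There is no asymptotic PTAS for two-dimensional vector packing. \emph{Inform. Process. Lett.}, 1997.
\end{thebibliography}

\appendix

\section{Weights, Prices and Reservations}\label{app:basic}

\begin{proof}[Proof of Fact~\ref{fact:weight}]
A feasible vector has $v\le1$, so $\mu+v\le\mu+\sqrt v\le1$. If $\mu+v\le1/4$, then $\mu+\sqrt v\le3/4$. To pack $S$, scan its items and open a new bin whenever the next item does not fit in the current one. The union of two consecutive bins is infeasible, so it has weight above $1/4$. Pairing consecutive bins gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Write $(\mu,v)=p(A)+r$ and $(\mu',v')=p(A')+r$. The condition on $A'$ says that $v'+2\lambda\mu'\le v+2\lambda\mu$.

If $\mu<1$, take $\lambda=1-\mu$. Then $v\le\lambda^2$, and
\[
\mu'+\sqrt{v'}\le\mu'+\frac{v'}{2\lambda}+\frac\lambda2\le\mu+\frac v{2\lambda}+\frac\lambda2\le\mu+\lambda=1.
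\]
If $\mu=1$, then $v=0$. Take $\lambda>0$ such that $2\lambda$ is smaller than every positive $v_i$. The condition gives $v(A')+2\lambda\mu(A')\le2\lambda\mu(A)\le2\lambda$. This forces $v(A')=0$ and $\mu(A')\le\mu(A)$, so $(\mu',v')$ is feasible.
\end{proof}

Given a list of configurations, an \emph{assignment} places small items into them, possibly fractionally, so that the total vector placed into each $c$ is at most $r_c$. Its \emph{loss} is the weight of small items left unplaced.

\begin{lemma}\label{lem:reserve}
If the items can be packed into $m$ bins, then there is a list of $m$ configurations that contain each large item exactly once and admit a fractional assignment of loss at most $\eps m$.
\end{lemma}
\begin{proof}
Consider a bin with large items $A$ and small items $T$. If $w(T)\le\eps$, use the configuration $(A,0)$ and leave $T$ unplaced.

Otherwise, obtain $r\in\Rs$ by rounding both coordinates of $(1-\eps)p(T)$ up to multiples of $\gamma$. Place a $1-\eps$ fraction of each item of $T$, which loses $\eps w(T)\le\eps$. The square root has slope at least $1/2$ on $(0,1]$, so
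\[
\phi\big(p(A)+(1-\eps)p(T)\big)\le1-\eps\mu(T)-\eps v(T)/2\le1-\eps^2/2.
\]
Rounding increases $\phi$ by at most $\gamma+\sqrt\gamma\le\eps^2/2$. Hence $(A,r)$ is a configuration.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Apply Lemma~\ref{lem:reserve} to an optimal packing. Let $x_c$ be the multiplicity of $c$ in the list, and let $y_{ir}$ be the fraction of $i$ placed into configurations with reservation $r$. Let $z_H$ be concentrated on the partition of $H$ induced by the bins. Then \eqref{eq:cover}--\eqref{eq:local} hold.
\end{proof}

\begin{lemma}\label{lem:smallround}
If a list of $m'$ configurations admits a fractional assignment of loss $W$, then we can find in polynomial time an integral assignment of loss at most $W+2\eps m'$.
\end{lemma}
\begin{proof}
Minimize $\sum_iw_iu_{i0}$ over $u\ge0$, subject to $u_{i0}+\sum_cu_{ic}=1$ for each small $i$, and $\sum_iu_{ic}p_i\le r_c$ for each entry $c$ of the list. With $n'$ small items, an optimal vertex has at most $n'+2m'$ positive variables. Every item has at least one, so at most $2m'$ items have more than one. Leave these items unplaced. Each has weight at most $\eps$.
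\end{proof}

\section{Matching Items to Slots}\label{app:match}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Call a slot \emph{selected} if its atom is selected. For a nonempty set $U$ of large items, let $N(U)$ be the set of selected slots that some item of $U$ fits. By the deficiency form of Hall's theorem, it suffices to prove
\begin{equation}\label{eq:hall}
|N(U)|\ge|U|-\sum_J\dev(Z_J)-\sum_J\dup(Z_J).
\end{equation}

Let $g(\lambda)=\min_{i\in U}s_i(\lambda)$, and let $a(\lambda)\in U$ be the minimizer of least index. The function $\lambda\mapsto\mu_{a(\lambda)}$ is nonincreasing. Indeed, for $\lambda<\lambda'$, adding the optimality inequalities at $\lambda$ and $\lambda'$ gives $(\lambda'-\lambda)(\mu_{a(\lambda')}-\mu_{a(\lambda)})\le0$.

In block $J$ we use the test $(a_J,b_J)=(a(\lambda_J^-),a(\lambda_J^+))$. Define
\[
U^+=\{i\text{ large}:\ s_i(\lambda_J^-)\ge g(\lambda_J^-)\text{ and }s_i(\lambda_J^+)\ge g(\lambda_J^+)\text{ for all blocks }J\}.
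\]
Then $U\subseteq U^+$. Every slot whose owner is in $U^+$ satisfies~\eqref{eq:ends}, so it passes the test of its block. By~\eqref{eq:cover},
\[
\sum_J\sum_{c\in J}x_c\,t_{a_Jb_J}(c)\ge\sum_{i\in U^+}\ \sum_{c:\,i\in A_c}x_c=|U^+|.
\]
Therefore at least $|U^+|-\sum_J\dev(Z_J)$ selected slots pass.

Call a selected slot \emph{wasted} if it passes but is not in $N(U)$. Let $(c,i)$ be wasted, with $c\in J$. We make three observations.

\emph{(i) The owner $i$ is not in $U$.} This is because every item fits the slots it owns.

\emph{(ii) The owner $i$ is in $U^+$.} Neither $a_J$ nor $b_J$ fits the slot. So~\eqref{eq:high} fails, and~\eqref{eq:ends} must hold. The affine function $s_i-s_{a_J}$ is thus nonnegative at $\lambda_J^-$ and negative at $\lambda_c\ge\lambda_J^-$. It is therefore strictly decreasing, and $s_i\ge s_{a_J}\ge g$ at all prices $\lambda\le\lambda_J^-$. In the same way $s_i-s_{b_J}$ is strictly increasing, and $s_i\ge s_{b_J}\ge g$ at all prices $\lambda\ge\lambda_J^+$. Since the blocks are sorted by price, these two ranges contain the extreme prices of every block. Hence $i\in U^+$.

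\emph{(iii) All wasted slots owned by $i$ lie in the block $J$.} The two strict monotonicity statements in (ii) say that
\[
\mu_{b_J}<\mu_i<\mu_{a_J}.
\]
If $J$ precedes $J'$, then $\lambda_J^+\le\lambda_{J'}^-$, so $\mu_{b_J}\ge\mu_{a_{J'}}$. The open intervals $(\mu_{b_J},\mu_{a_J})$ of different blocks are therefore disjoint, and $\mu_i$ determines $J$.

By (i) and (ii), wasted slots have at most $|U^+|-|U|$ distinct owners. By (iii), the wasted slots of an owner beyond the first are counted in $\dup(Z_J)$ for one block $J$. So at most $|U^+|-|U|+\sum_J\dup(Z_J)$ slots are wasted. Subtracting this from the number of selected slots that pass proves~\eqref{eq:hall}.
\end{proof}

\section{Sampling from the Relaxation}\label{app:sample}

For a block $J$ and a large item $i$, write $\xi_i(J)=\sum_{c\in J:\,i\in A_c}x_c$. In a $B$-block we have $\sum_i\xi_i(J)\le KB$.

\subsection{One block}

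\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Put $\eta_0=1$, and define recursively
\[
h_j=\lceil KB/\eta_j\rceil,\qquad \theta_j=\frac{\eps B}{K(h_j+1)^K},\qquad \eta_{j+1}=\eps^2\theta_j .
\]
Then $\eta_{j+1}<\theta_j\le\eta_j\le1$. Let $h(B)=h_{K^2}$.

Abbreviate $\xi_i=\xi_i(J)$. The $K^2$ intervals $[\eta_{j+1},\eta_j)$ with $0\le j<K^2$ are disjoint. So we can fix such a $j$ with
\begin{equation}\label{eq:medium}
\sum_{i:\ \eta_{j+1}\le\xi_i<\eta_j}\xi_i\le KB/K^2=\eps B.
\end{equation}
Let $H=\{i:\xi_i\ge\eta_j\}$. Then $|H|\le h_j\le h(B)\le h$, so $z_H$ is defined. The \emph{trace} of an atom $c$ is $A_c\cap H$. For nonempty $P\subseteq H$, let $\bar x_P$ be the total mass of the atoms, in all blocks, with trace $P$.

\emph{Construction.} Draw $\pi\sim z_H$. Independently for each part $P\in\pi$, draw one atom with trace $P$, choosing $c$ with probability $x_c/\bar x_P$. Add it to $Z$ if it lies in $J$. Independently of all this, add each atom $c\in J$ with empty trace to $Z$ independently with probability $x_c$.

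By~\eqref{eq:local} we have $\Pr[P\in\pi]=\bar x_P$. So the construction is well defined, and $\Pr[c\in Z]=x_c$ for all $c\in J$. Also $|Z|\le h(B)+Y$, where $Y$ is a sum of independent Bernoulli variables with $\E Y\le B$. Since $\E Y^2\le B^2+B$, the bound on $\E|Z|^2$ follows from Minkowski's inequality.

\emph{Repeated owners.} An item of $H$ lies in at most one atom of $Z$, because the parts of $\pi$ are disjoint. By~\eqref{eq:medium}, the items with $\eta_{j+1}\le\xi_i<\eta_j$ contribute at most $\eps B$ to $\E\dup(Z)$. It remains to treat the items with $\xi_i<\eta_{j+1}$.

Call an atom \emph{rare} if its trace $P$ is nonempty and $\bar x_P<\theta_j$. A trace has at most $K$ elements, so there are at most $(h_j+1)^K$ traces. The rare atoms therefore have total mass at most $\eps B/K$. In expectation, the rare atoms of $Z$ have at most $\eps B$ slots.

Any two distinct atoms $c,c'\in J$ that are not rare satisfy
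\begin{equation}\label{eq:pair}
\Pr[c,c'\in Z]\le x_cx_{c'}/\theta_j .
\end{equation}
Indeed, if one trace is empty, the two events are independent. If the traces are equal and nonempty, the probability is zero. If they are distinct nonempty sets $P$ and $P'$, the probability is
\[
\Pr[P,P'\in\pi]\cdot\frac{x_c}{\bar x_P}\cdot\frac{x_{c'}}{\bar x_{P'}}\le\frac{x_cx_{c'}}{\bar x_{P'}}\le\frac{x_cx_{c'}}{\theta_j}.
\]

If item $i$ lies in $u$ rare atoms and $u'$ other atoms of $Z$, then $(u+u'-1)_+\le u+\binom{u'}2$. By~\eqref{eq:pair}, $\E\binom{u'}2\le\xi_i^2/\theta_j$. So the items with $\xi_i<\eta_{j+1}$ contribute at most
\[
\eps B+\frac{\eta_{j+1}}{\theta_j}\sum_i\xi_i\le\eps B+\eps^2KB=2\eps B.
\]
In total, $\E\dup(Z)\le3\eps B$.
\end{proof}

\subsection{Combining independent blocks}

We use two standard facts (see~\citep{blm}). Let $\sigma_1,\dots,\sigma_D$ be independent uniform signs. For independent random variables $Z_1,\dots,Z_D$, independent of the signs, and a finite family of bounded functions $t$, symmetrization gives
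\begin{equation}\label{eq:sym}
\E\max_t\Big|\sum_k\big(t(Z_k)-\E t(Z_k)\big)\Big|\le2\E\max_t\Big|\sum_k\sigma_kt(Z_k)\Big|.
\end{equation}
For a finite set $\mathcal W\subset\mathbb R^D$, the sub-Gaussian maximal inequality gives
\begin{equation}\label{eq:massart}
\E\max_{u\in\mathcal W}|\langle\sigma,u\rangle|\le\max_{u\in\mathcal W}\|u\|_2\sqrt{2\ln(2|\mathcal W|)}.
\end{equation}

\begin{lemma}\label{lem:dev}
For each $B$ there is an integer $D=D(B)\ge2$, depending only on $B$ and $\eps$, with the following property. Suppose $h\ge h(B)$, and let $J$ be a $BD$-block. Apply Lemma~\ref{lem:sample} independently to the $B$-blocks in $J$, and let $Z$ be the union of the results. Then $\E[\dev(Z)+\cnt(Z)]\le\eps BD$.
\end{lemma}
\begin{proof}
Let $Z_1,\dots,Z_D$ be the samples, adding empty ones if $J$ is a short last block. Put $M=h(B)+B+1$, so that $\E|Z_k|^2\le M^2$.

For each $r\in\Rs$, the number of atoms of $Z$ with reservation $r$ has mean $\sum_{c\in J:r_c=r}x_c$ and variance at most $DM^2$. Hence $\E\cnt(Z)\le|\Rs|M\sqrt D$.

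For the tests of $J$, write $t_{ab}(Z_k)=\sum_{c\in Z_k}t_{ab}(c)$, which lies in $[0,K|Z_k|]$. Condition on the samples. They have at most $K|Z|$ slots. Whether a given slot passes $(a,b)$ is determined by two half-plane conditions on $p_a$ and two on $p_b$. Any $u$ closed half-planes induce at most $(u+1)^2$ membership patterns on the points of the plane. So as $(a,b)$ varies, the vector $(t_{ab}(Z_k))_k$ takes at most $(2K|Z|+1)^4$ values. By~\eqref{eq:sym} and~\eqref{eq:massart},
\begin{align*}
\E\dev(Z)&\le2K\,\E\bigg[\Big(\sum_k|Z_k|^2\Big)^{1/2}\sqrt{2\ln\big(2(2K|Z|+1)^4\big)}\bigg]\\
&\le2KM\sqrt D\,\sqrt{2\ln\big(2(2KBD+1)^4\big)} .
\end{align*}
The second step uses Cauchy--Schwarz, then Jensen's inequality with $\E|Z|\le BD$.

For fixed $B$ and $\eps$, both bounds are $O(\sqrt{D\log D})$ and do not depend on $n$ or $h$. Their sum is at most $\eps BD$ once $D$ is large enough.
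\end{proof}

\subsection{Choosing the scale}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Put $B_0=1$, $B_\ell=B_{\ell-1}D(B_{\ell-1})$ and $h=\max_{\ell<L}h(B_\ell)$. The partitions into $B_\ell$-blocks are nested. Since $m\ge B_L$, there are at most $2m/B_\ell$ blocks at scale $\ell$. Define
\[
Q_\ell=\sum_{i\text{ large}}\ \sum_{B_\ell\text{-blocks }J}\xi_i(J)^2 .
\]
By~\eqref{eq:cover}, the inner sum is at most $1$, and the number of large items is $\sum_cx_c|A_c|\le Km$. Thus $Q_0\ge0$ and $Q_L\le Km$. Since $L=K^2$, some $\ell\ge1$ has $Q_\ell-Q_{\ell-1}\le\eps m$.

Sample each $B_{\ell-1}$-block independently by Lemma~\ref{lem:sample}. For a $B_\ell$-block $J$, let $Z_J$ be the union of the samples inside it. By Lemma~\ref{lem:dev},
\[
\sum_J\E[\dev(Z_J)+\cnt(Z_J)]\le\eps B_\ell\cdot\frac{2m}{B_\ell}=2\eps m.
\]

Now let $J$ consist of the blocks $J_k$ with samples $Z_k$. Let $u_i$ be the number of indices $k$ such that $i$ lies in an atom of $Z_k$. Then
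\[
\dup(Z_J)=\sum_k\dup(Z_k)+\sum_i(u_i-1)_+ .
\]
By independence,
\[
\E(u_i-1)_+\le\E\binom{u_i}2\le\sum_{k<k'}\xi_i(J_k)\xi_i(J_{k'})\le\xi_i(J)^2-\sum_k\xi_i(J_k)^2 .
\]
Summing over $i$ and $J$ gives
\[
\sum_J\E\dup(Z_J)\le3\eps B_{\ell-1}\cdot\frac{2m}{B_{\ell-1}}+Q_\ell-Q_{\ell-1}\le7\eps m.
\]
Hence $\sum_J\E\err(Z_J)\le9\eps m$. The minimum in each block is at most the expectation.
\end{proof}

\section{Analysis of the Algorithm}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $K\ge9$ with $121\eps\le\delta$. We try every $m\in\{1,\dots,n\}$ and return the best packing found. Every packing produced is feasible, so it suffices to analyze $m=\OPT$.

\emph{Case $m\ge B_L$.} We run Algorithm~\ref{alg:main}. Its linear programs have polynomial size, and so does the set of atoms. Each minimization in line 5 enumerates sets of constant size, and evaluates at most $n^2$ tests for each. So the running time is polynomial. Each opened bin receives items that fit distinct slots, together with small items of total vector at most $r_c$. It is feasible by Lemma~\ref{lem:price} and the monotonicity of $\phi$.

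By Lemmas~\ref{lem:lp} and~\ref{lem:scale}, the selection has $\sum_J\err(Z_J)\le9\eps m$. Let $n_r$ be the number of selected atoms with reservation $r$, and let $m'=\sum_rn_r$. By the triangle inequality,
\[
\sum_r|n_r-x(r)|\le\sum_J\cnt(Z_J),\qquad\text{so}\qquad m'\le m+\sum_J\cnt(Z_J)\le2m.
\]
By Lemma~\ref{lem:match}, the opened bins and the unmatched large items together take at most
\[
m+\sum_J\err(Z_J)\le(1+9\eps)m
\]
bins.

For the small items, place a fraction $y_{ir}/\max\{n_r,x(r)\}$ of item $i$ into each opened bin with reservation $r$. By~\eqref{eq:small}, this is a fractional assignment. The weight that $y$ gives to reservation $r$ is at most $x(r)$, because the coordinates of $r$ sum to at most $1$ whenever $x(r)>0$. So at most $(x(r)-n_r)_+$ of this weight is dropped. The total loss is at most $\eps m+9\eps m$. Lemma~\ref{lem:smallround} gives an integral assignment of loss at most $10\eps m+2\eps m'\le14\eps m$. By Fact~\ref{fact:weight}, the unplaced items need at most $112\eps m+1$ bins. The total is at most $(1+121\eps)m+1$.

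\emph{Case $m<B_L$.} Define large items and configurations with the constant accuracy $\eps'=1/(12m)$ in place of $\eps$. Enumerate the polynomially many lists of $m$ configurations that contain each large item exactly once, and apply Lemma~\ref{lem:smallround} to each. By Lemma~\ref{lem:reserve}, some list gives an integral assignment of loss at most $3\eps'm=1/4$. The unplaced items then fit into one bin, for a total of $m+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:abs}]
If all items fit into one bin, use one bin. Otherwise apply Theorem~\ref{thm:main} with $\delta=1/10$. For $\OPT=2$ it uses at most $\lfloor3.2\rfloor=3$ bins. For $\OPT\ge3$ we have $1.1\,\OPT+1\le1.5\,\OPT$. Conversely, when all $v_i=0$, deciding whether two bins suffice contains the NP-complete problem \textsc{Partition}~\citep{gj}.
\end{proof}

\section{Hardness of Fully Polynomial Approximation}\label{app:hard}

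\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from the NP-complete problem \textsc{3-Partition}~\citep{gj}. We are given integers $a_1,\dots,a_{3q}\in(T/4,T/2)$ with sum $qT$, and must decide whether they split into $q$ triples of sum $T$.

Let $d$ be a number of copies, chosen below. Put $\tau=1/(100d^2)$ and $z_j=\frac14+\frac j{4d}$ for $j=1,\dots,d$. For each $j$ and each $l\le3q$, create an item with
\[
\mu=\frac{z_j}3,\qquad v=\frac{(1-z_j)^2}3+\tau\Big(\frac{a_l}T-\frac13\Big).
\]
Since $z_j\in(1/4,1/2]$ and $|a_l/T-1/3|\le1/6$, every item has $v>0$ and is feasible alone. For a set $S$ of items, let $\bar z$ be the average of their values $z_j$.

\emph{No bin holds four items.} If $|S|=4$, then $\mu(S)=\frac43\bar z$. By convexity, $v(S)\ge\frac43(1-\bar z)^2-\frac23\tau\ge(1-\bar z)^2$. So $\phi(p(S))\ge1+\bar z/3>1$.

\emph{Triples cannot mix copies.} Let $|S|=3$. Let $s^2$ be the empirical variance of its three values $z_j$, and let $\Sigma$ be the sum of its three integers $a_l$. Then
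\[
\mu(S)=\bar z,\qquad v(S)=(1-\bar z)^2+s^2+\tau(\Sigma/T-1).
\]
So $S$ is feasible exactly when $s^2+\tau(\Sigma/T-1)\le0$. If $S$ mixes copies, two of its values differ by at least $1/(4d)$. Then $s^2\ge1/(96d^2)>\tau$, and $S$ is infeasible. If $S$ lies in one copy, it is feasible exactly when $\Sigma\le T$.

A yes-instance therefore has $\OPT=dq$. In a no-instance, each copy contains at most $q-1$ disjoint feasible triples, since $q$ triples of sum at most $T$ would all have sum $T$. A packing with $t\le d(q-1)$ triples uses at least
\[
t+\frac{3dq-3t}2\ge dq+\frac d2
\]
bins. So any algorithm that uses fewer than $dq+d/2$ bins on yes-instances decides \textsc{3-Partition}.

For (a), suppose the additive error is at most $C\cdot\OPT^{1-\beta}$. Taking $d>(2Cq)^{1/\beta}$ gives $C(dq)^{1-\beta}<d/2$. For (b), take $\delta=1/(4q)$, and let $d$ exceed four times the additive term. In both cases $d$ can be chosen polynomial in $q$, so the reduction and the algorithm run in polynomial time.
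\end{proof}

\end{document}
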